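# Federated Learning with Convex Constraints Costs Between $d^{4/3}$ and $d^{7/5}$ Bits per Client

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many applications of federated learning (FL), every client places its own convex constraints on a shared model with $d$ parameters. We ask how many bits must be exchanged to train such a model to high accuracy when there are many clients. Cutting-plane methods use about $d^2$ bits per client, and interior-point methods use about $d^{3/2}$ when the constraints are linear. The published lower bounds per client are linear in $d$. We narrow this range from both sides. First, we give an FL algorithm for arbitrary convex global and local constraints that uses $\widetilde O(d^{7/5})$ bits per client, plus a polynomial overhead that depends only polylogarithmically on the number of clients. Second, we prove that every randomized protocol needs $d^{4/3-\gamma}$ bits per client, for any fixed $\gamma>0$, even if each client holds at most $d$ linear inequalities. The lower bound does not restrict the messages, the number of rounds, or the choice of participating clients.

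**Keywords:** Federated learning, convex constraints, communication complexity, Steiner point, lower bounds

**Mathematics Subject Classification:** 68Q11, 68W15, 90C25

## 1 Introduction

In federated learning (FL), a central server trains a model on data that remain with $n$ clients. Communication is usually the scarce resource. When $n$ is large, an average of local losses can be estimated from a random sample of clients. Local constraints cannot be handled this way, because one client outside the sample may rule out the proposed model.

### 1.1 Communication in federated learning with constraints

He, Peng and Sun [13] formulated FL with convex global and local constraints, motivated by Neyman–Pearson classification and fairness-aware learning. We consider their problem in the normalized form

$$
\boxed{\ \min_{w\in\mathbb R^d}\ f(w):=f_0(w)+\frac1n\sum_{i=1}^n f_i(w)\quad\text{s.t.}\quad \underbrace{c_0(w)\le0}_{\text{global}},\quad \underbrace{c_i(w)\le 0,\ \ 1\le i\le n}_{\text{local}}.\ }\tag{1}
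$$

A party with several constraints replaces them by their maximum. Their algorithm reaches an approximate KKT point in $\widetilde O(\epsilon^{-2})$ rounds, and in each round it exchanges a $d$-dimensional vector with every client. We ask how much communication problem (1) itself requires.

**Assumption 1.**

(a) All $f_i$ and $c_i$ are convex and $1$-Lipschitz on $\mathbb R^d$, $c_0(w)\ge\|w\|-1$, and (1) is feasible.

(b) The server knows $f_0$ and $c_0$. Only client $i$ knows $f_i$ and $c_i$.

We assume no smoothness, no constraint qualification, and no bound on the number of inequalities in $c_i$.

### 1.2 Our contributions

- We propose an FL algorithm that solves (1) to accuracy $\epsilon$ with $\widetilde O(nd^{7/5})+\mathrm{poly}(d,1/\epsilon,\log n)$ bits (Theorem 5). If the local objectives are linear, the dependence on $1/\epsilon$ is polylogarithmic throughout. To our knowledge, the best previous costs per client were $\widetilde O(d^2)$ for convex constraints and $\widetilde O(d^{3/2})$ for linear programs [10].

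- We prove that $nd^{4/3-\gamma}$ bits are necessary at accuracy $d^{-2}$ when $n$ is a sufficiently large polynomial in $d$ (Theorem 9). We know of no published lower bound for (1) whose cost per client, for large $n$, is superlinear in $d$ at polynomial accuracy.

So for many clients and inverse-polynomial accuracy, the exponent of $d$ in the cost per client lies in $[4/3,\,7/5]$. We do not close the remaining gap of $d^{1/15}$. The additive polynomial has a large degree, so our algorithm improves on earlier ones only when $n$ is large compared with $d$.

### 1.3 Related work

**FL algorithms with functional constraints.** The proximal augmented Lagrangian method of [13] and later switching-gradient methods [21] have costs polynomial in $1/\epsilon$.

**Bit complexity of distributed optimization.** Tsitsiklis and Luo [20] began this subject, and Vempala, Wang and Woodruff [22] studied it with many parties. A distributed cutting-plane method sends $\widetilde O(d)$ vectors to each client. Ghadiri et al. [10] reduced this to $\widetilde O(\sqrt d)$ vectors for well-conditioned linear programs, for a total of $\widetilde O(nd^{3/2}+d^2)$ words. This is the closest earlier result. Our algorithm sends $\widetilde O(d^{2/5})$ vectors to a typical client.

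**Lower bounds.** Arjevani and Shamir [2] bound the number of rounds for a structured class of algorithms. The bit lower bounds in [1, 10, 22] grow with $n$ at a rate linear in $d$, up to factors for precision. A bound of $\Omega(nd^2)$ is known for regression when the data matrix is a sum of $n$ local matrices [15], which is not an instance of (1). Tradeoffs between rounds and communication for low-dimensional linear programs appear in [3].

**Techniques.** Our algorithm uses Clarkson's sampling and reweighting [9], width reduction [8], and the stability of Steiner points of nested convex bodies [6]. It also relies on estimates for isotropic convex bodies [5, 16]. Our lower bound builds on pointer chasing [17] and on a code in the spirit of Schulman's tree codes [18]. Lemma 12 is a variant of the correlation-detection bounds in [7, 12].

## 2 Notation and preliminaries

We write $G$ for a standard Gaussian vector and $C$ for absolute constants. We set $L=\log(2nd/\epsilon)$, and $\widetilde O(\cdot)$ hides powers of $L$. "With high probability" means with failure probability $(2nd/\epsilon)^{-C}$, for a constant $C$ of our choice.

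For a compact convex set $V$, let $H_V$ be its support function. Its *mean width* and *Steiner point* are

$$\mathrm{mw}(V)=\mathbb E H_V(G),\qquad \mathrm{st}(V)=\mathbb E[G\,H_V(G)]=\mathbb E\nabla H_V(G)\in V .$$

Comparing $V$ with a segment inside it gives $\mathrm{diam}(V)\le\sqrt{2\pi}\,\mathrm{mw}(V)$.

We use two elementary facts without comment. For convex $\varphi$, the quantity $\mathbb E\varphi(\Sigma^{1/2}G)$ is monotone in $\Sigma\succeq0$. For sublinear $\varphi$, it is also subadditive in $\Sigma$.

Communication follows the coordinator model. The server has a private channel to each client and decides whom to address next. A client's replies depend on its input, its own transcript and random bits. Local computation is free, and the cost is the total number of bits sent in both directions.

**Definition 1.** A point $w$ is an *$\epsilon$-solution* of (1) if $c_i(w)\le\epsilon$ for $0\le i\le n$ and $f(w)\le f(w^*)+\epsilon$, where $w^*$ is optimal.

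**Theorem 2 (isotropic position; Bizeul and Klartag [5], Milman [16]).** *There is $M=C\log^C(2d)$ with the following property. Let $V\subset\mathbb R^d$ be a convex body with centroid $b$. Let $S\succ0$ be such that $S^2$ is within a factor $2$ of the covariance of the uniform distribution on $V$. Then*

$$\mathbb E\inf\{t>0: b+SG/t\in V\}\le M,\qquad \mathbb E H_V(S^{-1}G)\le Md .$$

The first inequality is the $M$-bound of [5], and the second is the mean-width bound of [16].

We also use two classical oracle algorithms. Suppose a convex body contains a ball of radius $2^{-\ell}$ and lies in a known ball of radius $2^{\ell}$. Then $\mathrm{poly}(d,\ell)$ separation queries suffice to minimize a Lipschitz convex function over it to accuracy $2^{-\ell}$ [11]. They also suffice to estimate its covariance within a factor $2$, with failure probability $2^{-\ell}$ [14].

## 3 A covariance-tracking FL algorithm for solving (1)

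We first reduce (1) to a feasibility problem. Let $\tilde f$ be a $2$-Lipschitz convex surrogate of $f$ that the server can query. It is specified in Appendix A.2. For a level $v$ and $\epsilon\in(0,1)$, put

$$K_0=\{(w,s): c_0(w)\le\epsilon,\ \tilde f(w)\le v+\epsilon,\ 0\le s\le3\epsilon\},\qquad K_i=\{(w,s):c_i(w)\le s\}\quad(i\ge1).$$

In Sections 3 and 4 we write $d$ for the dimension of $(w,s)$.

**Assumption 2.** $v\ge\tilde f(w^*)$.

Under this assumption, all the $K_i$ contain the ball of radius $\epsilon/2$ about $(w^*,2\epsilon)$. Bisection on $v$ will remove the assumption.

### 3.1 Algorithm description

The server keeps a set $\mathcal I$ of *enrolled* clients, which it may query polynomially often. It therefore has a separation oracle for

$$V_{\mathcal I}=K_0\cap\bigcap_{i\in\mathcal I}K_i .$$

It also keeps a center $z$ in the interior of every $K_i$ with $i\ge1$, and it moves $z$ toward $K_0$. Client $i$ measures a displacement $x$ by the possibly asymmetric gauge

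$$\|x\|_{i,z}=\inf\{t>0:z+x/t\in K_i\}.$$

We drop $z$ from this notation when it is clear. Finally, the server keeps matrices $Q,P\succ0$ such that

$$\mathbb E\|Q^{1/2}G\|_{i,z}\le1\quad(1\le i\le n),\qquad \mathbb E H_{V_{\mathcal I}}(P^{-1/2}G)\le d. \tag{2}$$

In coordinates where $Q=I$, every client tolerates standard Gaussian noise, and $\mathrm{mw}(V_{\mathcal I})\le\|P\|^{1/2}d$. The algorithm keeps $\|P\|$ polylogarithmic in these coordinates.

We use the following parameters, all of them polylogarithmic or inverse polylogarithmic:

$$p=\lceil\log_2d\rceil,\quad \delta=\frac1{1000p},\quad B=\ln n+33,\quad \lambda=\frac{3B}{\delta^2},\quad \Lambda=8\lambda^3M,\quad \kappa_0=\Big(\frac{\Lambda M}{\delta}\Big)^2 .$$

In coordinates where $Q=I$, define the convex functions

$$\Gamma_i(y,Y)=\mathbb E\|y-z+\lambda YG\|_i .$$

The inner solver receives a matrix $W\succeq0$ of trace one and a number $\omega\in\{0,1/4\}$. It may enroll more clients. It returns a matrix $Y$ with $0\preceq Y\preceq I$ and $\langle W,Y\rangle\ge\omega$, in one of two forms.

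- A *primal answer* also contains a point $y\in K_0$ with $\Gamma_i(y,Y)\le B$ for all $1\le i\le n$.
- A *dual answer* satisfies $\mathbb EH_{V_{\mathcal I}}(YG)\le\Lambda Md$. It is allowed only when $\omega=1/4$.

> **Algorithm 1.** A covariance-tracking FL algorithm
>
> 1. Set $z=(0,3)$, $Q=I/d$, $P=9I/d$ and $\mathcal I=\emptyset$.
> 2. Change coordinates so that $Q=I$. Let $\kappa=\|P\|$ and $W=P^{p+1}/\operatorname{tr}P^{p+1}$. Let $\omega=0$ if $\kappa\le\kappa_0$, and $\omega=1/4$ otherwise.
> 3. Call Algorithm 2 with $(W,\omega)$.
> 4. **Server update (primal answer):** $z\leftarrow z+\frac\delta B(y-z)$ and $Q\leftarrow(I+Y^2)/(1+3\delta)^2$.
> 5. **Server update (dual answer):** $P^{-1}\leftarrow(P^{-1}+Y^2/\kappa)/(1+3\delta)^2$.
> 6. **Termination:** After $\lceil (B/\delta)\ln(4/\epsilon)\rceil$ primal answers, output $z$. Otherwise go to step 2.

### 3.2 Complexity analysis

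The next two results are proved in Appendix A.1. Both suppose that Assumptions 1 and 2 hold and that every call returns a valid answer.

**Lemma 3 (invariants of Algorithm 1).** *At every call, (2) holds and $\kappa\le3\kappa_0$. The number of calls is $\widetilde O(1)$.*

**Theorem 4 (output of Algorithm 1).** *The output lies in every $K_i$ with $i\ge1$. In the original coordinates, its distance to $K_0$ is at most $\epsilon$.*

### 3.3 Communication overheads

All communication in Algorithm 1 takes place inside Algorithm 2. Combining the two gives our first main result, proved in Appendix A.2.

**Theorem 5 (communication upper bound).** *Under Assumption 1, there is a randomized protocol that finds an $\epsilon$-solution of (1) with high probability and uses*

$$\widetilde O(n\,d^{7/5})+\mathrm{poly}(d,1/\epsilon,\log n)$$

*bits. If $f_1,\dots,f_n$ are linear, the second term is $\mathrm{poly}(d,L)$.*

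## 4 A Steiner point method for FL

Throughout this section $Q=I$, (2) holds, and $\kappa\le3\kappa_0$. In particular, $\mathrm{mw}(V_{\mathcal I})=\widetilde O(d)$.

### 4.1 Algorithm description

Let

$$\mathcal R_{\mathcal I}=\{(y,Y):\ y\in V_{\mathcal I},\ \ 0\preceq Y\preceq I,\ \ \langle W,Y\rangle\ge\omega,\ \ \Gamma_i(y,Y)\le4\ \ \forall i\in\mathcal I\},$$

and let $\mathcal M_{\mathcal I}$ be its projection onto $y$. Set

$$R=\lceil d^{2/5}+\lambda+L\rceil+20,\qquad \Theta=R^{3/2}/(C\sqrt L),$$

and let $N_0$ be a sufficiently large polynomial in $d$ and $L$.

The solver averages $R$ pairs. Each pair is acceptable to most clients and has gauge at most $R$ for every client. Finding these pairs may take about $d/R$ candidates, which is too many to broadcast. We therefore use Steiner points as candidates, because they move slowly. Most candidates can then be described by $R$ numbers relative to a recently broadcast *anchor*.

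> **Algorithm 2.** A Steiner point method for FL
>
> 1. **Communication (broadcast):** Send $z$ and independent standard Gaussian vectors $G_1,\dots,G_R$ to all clients. Enroll $N_0$ uniformly random clients. Set all weights $\mu_i=1$.
> 2. For $j=1,\dots,R$:
>    - (a) Enroll $N_0$ clients drawn independently in proportion to $\mu$.
>    - (b) **Server update:** Compute $S$ as in Theorem 2 for $V_{\mathcal I}$. Let $Y_0$ be the spectral projection of $S$ onto eigenvalues at least $\Lambda$. If $\langle W,Y_0\rangle<2\omega$, return the dual answer $I-Y_0$. Otherwise compute a *candidate* $(y,Y)\in\mathcal R_{\mathcal I}$ with $\|y-\mathrm{st}(\mathcal M_{\mathcal I})\|\le1$.
>    - (c) **Communication (broadcast):** If there is no anchor $a$ yet, or $\|y-a\|>\Theta$, set $a=y$ and broadcast it. Then broadcast the $R$ numbers $\langle G_l,y-a\rangle$.
>    - (d) **Client test:** Client $i$ forms $\hat y=a+\frac1R\sum_l\langle G_l,y-a\rangle G_l$. If $\|\hat y-z\|_i>R/2$, it asks for $y$ and reports whether $\|y-z\|_i>R$. If some client reports this, enroll the one with the smallest index and return to (b).
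>    - (e) **Reweighting:** Accept $(y_j,Y_j)=(y,Y)$. Broadcast $y_j$ and $\lceil C\lambda^2L\rceil$ fresh samples of $Y_jG$. Client $i$ returns the resulting empirical estimate $\hat\Gamma_{ij}$ of $\Gamma_i(y_j,Y_j)$. Set $\mu_i\leftarrow\mu_i\exp(\hat\Gamma_{ij}/R)$.
> 3. Return the primal answer $\frac1R\sum_j(y_j,Y_j)$.

Vectors are transmitted in the original coordinates, so clients that are not enrolled never need $Q$.

### 4.2 Complexity analysis

The following results are proved in Appendix B.

**Lemma 6 (movement of the candidates).** *With high probability, a call produces $\widetilde O(d^{3/5})$ candidates, and the polygonal path through their $y$-components has length $\widetilde O(d)$.*

**Theorem 7 (output and cost of Algorithm 2).** *With high probability, Algorithm 2 returns a valid answer. It uses $\widetilde O(nd^{7/5})+\mathrm{poly}(d,L)$ bits and $\mathrm{poly}(d,L)$ queries to $\tilde f$.*

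### 4.3 Communication overheads

**Remark 8.** (a) A typical client receives $R$ Gaussian vectors, $\widetilde O(R)$ vectors for reweighting, and $\widetilde O(d/R^{3/2})$ anchors. Balancing these counts gives $R\approx d^{2/5}$.

(b) A client that is never enrolled uploads only $\widetilde O(d^{3/5})$ bits in a call.

(c) Enrolled clients return function values and subgradients. We make no formal privacy claim.

## 5 A lower bound for all FL algorithms

**Theorem 9 (communication lower bound).** *For every $\gamma>0$ there is a constant $C_\gamma$ such that the following holds whenever $d\ge C_\gamma$ and $d^{C_\gamma}\le n\le\exp(d^{1/C_\gamma})$. Every randomized protocol that finds a $d^{-2}$-solution of (1) with probability at least $2/3$ sends at least $n\,d^{4/3-\gamma}$ bits in the worst case. This holds even if $f=0$, the server's set is a polytope, and each client holds at most $d$ linear inequalities.*

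### 5.1 Description of the hard instances

A feasible point will reveal the end of a chain of about $d^{1/3}$ pointers. Each pointer is a faint correlation between one inequality of one client and a vector known to the server. To find that client, the server must exchange nearly $d$ bits with many clients, and it cannot usefully start before it knows the previous pointer.

The notation in this section and in Appendix C is independent of Sections 3 and 4. Fix an integer $h\ge6$, let $q$ be the largest prime with $4q^{3h}\le d$, and put

$$R=q^h,\quad g=100h^2,\quad N=q^g,\quad b=Rq,\quad m=R^3+2b,\quad T=q^3,\quad \varrho=T/\sqrt m .$$

Asymptotic notation refers to $q\to\infty$ with $h$ fixed.

**Routes and states.** Write each *stage* $j\in\{0,\dots,R-1\}$ in base $q$ as $(j_1,\dots,j_h)$, most significant digit first. For $0\le l\le h$, an *epoch* of depth $l$ is the set of stages with given first $l$ digits. Let $j^{(l)}$ be the first stage of the depth-$l$ epoch containing $j$.

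A *route* is a sequence $u=(u_0,\dots,u_R)$ of *labels* in $\mathbb F_q^g$ with $u_0=0$. Its *state* at stage $j$ is

$$s_j(u)=(j,\,u_{j^{(1)}},\dots,u_{j^{(h)}}).$$

The pair $(s_j,u_{j+1})$ determines $s_{j+1}$, and $s_j$ determines every $s_{j^{(l)}}$. The set $\mathcal S$ of states has size at most $RN^h$. We assume $2|\mathcal S|\le n\le e^q$.

Let $F_s$ be the polynomial over $\mathbb F_q$, of degree less than $hg$, whose coefficients list the labels in $s$. The *block* of a state is

$$\beta(s_j)=\big(j,\ F_{s_{j^{(1)}}}(j_2),\ \dots,\ F_{s_{j^{(h-1)}}}(j_h)\big)\in\{0,\dots,R-1\}\times\mathbb F_q^{h-1}.$$

There are $R^2/q$ blocks.

**Codes.** Fix unit vectors $\phi_s,\phi_{s,u}\in\mathbb R^b$, indexed by states $s$ and labels $u$, with two properties. Distinct vectors have inner product at most $1/T$ in absolute value. The Gram matrix of any $2R$ of them is $I+o(1)$ in operator norm. Independent random unit vectors have both properties, by standard concentration and a union bound. Put

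$$\psi_{s,u}=\frac{\phi_s-\phi_{s,u}}{\|\phi_s-\phi_{s,u}\|},\qquad \chi_{s,u}=\phi_s+\phi_{s,u}+\frac{2q}T\psi_{s,u}.$$

Then

$$T\langle\psi_{s,u},\chi_{s',u'}\rangle\ \ \begin{cases}=2q&\text{if }(s',u')=(s,u),\\ \ge T/2&\text{if }s'=s,\ u'\ne u,\\ =O(1)&\text{if }s'\ne s.\end{cases}\tag{3}$$

**Hidden subspaces.** Take a Haar-distributed orthogonal matrix of order $3R^3$, and give $b$ of its columns, forming $O_\beta$, to each block $\beta$. Let $L_\beta$ be their span. Let $L_0$ be the span of the remaining $2R^3$ columns.

Let the $\Omega_\beta$ be independent $b\times b$ Wishart matrices with $m$ degrees of freedom. Put

$$E_\beta=O_\beta\Omega_\beta^{1/2},\qquad \xi_{s,u}=\sqrt m\,E_{\beta(s)}\Omega_{\beta(s)}^{-1}\chi_{s,u}\in L_{\beta(s)}.$$

**Local constraints.** The variables are $x\in\mathbb R^{3R^3}$, one scalar $y_\beta$ per block, and a *tag* with $\lceil\log_2N\rceil$ coordinates. Any remaining coordinates are unused.

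For each block $\beta$, each client draws $b$ independent standard Gaussian *rows* $a$ in $L_\beta\oplus L_0$. Each row gives the inequality $\langle a,x\rangle\le y_\beta$.

Next, assign the states to distinct clients $i(s)$ uniformly at random. Independently, give each state a uniform label $\pi(s)$, called its *pointer*, and a uniform index $\rho(s)\in\{1,\dots,b\}$. Declare each state *present* independently with probability $1-1/(100R)$.

For each present $s$, add $\varrho E_{\beta(s)}\psi_{s,\pi(s)}$ to row $\rho(s)$ of client $i(s)$ in block $\beta(s)$. Call the result $a_s$. Let $\nu(s)$ be $\langle a_s,\xi_{s,\pi(s)}\rangle-2q$, clipped to $[-q,q]$. For absent $s$, let $\nu(s)=0$.

The *true route* $u^*$ follows the pointers: $u^*_{j+1}=\pi(s_j^*)$, where $s_j^*=s_j(u^*)$.

**Global constraint.** For each epoch $I$ and each state $s$ at its first stage, follow the pointers from $s$ through $I$ and add up the values of $\nu$. Round the sum down and add an independent uniform element of $\{1,\dots,q\}$. This gives the *hint* $\eta(I,s)$.

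A vector $\theta\in[0,4q]^R$ is *admissible* for a route $u$ if

$$\Big|\sum_{j\in I}(\theta_j-2q)-\eta\big(I,s_{\min I}(u)\big)\Big|\le q\quad\text{for every epoch }I. \tag{4}$$

Each admissible pair $(u,\theta)$ defines a point with

$$x=\sum_j\xi_{s_j(u),u_{j+1}},\qquad y=\sum_j\theta_j\,e_{\beta(s_j(u))},\qquad \text{tag}=\text{the binary encoding of }u_R .$$

The server's polytope $K$ is the convex hull of these points. It depends only on the matrices $E_\beta$ and the hints.

Finally, shrink the space by a factor $\sqrt d$. Let $c_0$ be the distance to the shrunken $K$, and let $c_i$ be the largest signed distance to a halfspace of client $i$.

### 5.2 Analysis of the hard instances

**Lemma 10 (solutions reveal the true route).** *With probability $1-o(1)$, both of the following hold. The instance satisfies Assumption 1. If all the states $s_j^*$ are present, then rounding the unscaled tag of any $d^{-2}$-solution gives $u_R^*$.*

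Appendix C proves this lemma and then shows that finding $u_R^*$ takes $\Omega(Rnm/T^2)$ bits.

## 6 Concluding remarks

With many clients, convex local constraints can be enforced to high accuracy by sending each client far fewer than $\sqrt d$ vectors. No protocol can manage with the equivalent of $d^{1/3-\gamma}$ vectors. The main open question is the exact exponent between $4/3$ and $7/5$. It would also be useful to reduce the additive term, and to remove its polynomial dependence on $1/\epsilon$ for nonlinear local objectives.

# Appendix

## A Proofs of the main results in Section 3

We use the dual description

$$\|x\|_{i,z}=\sup_\ell\frac{-\langle\nabla\ell,x\rangle}{\ell(z)},\tag{5}$$

where $\ell$ ranges over the nonzero affine functions that are nonnegative on $K_i$.

### A.1 Proofs of Lemma 3 and Theorem 4

*Initialization.* We have $c_i(w)\le\|w-w^*\|$ and $\|w^*\|\le1$. So each $K_i$ with $i\ge1$ contains the unit ball about $(0,3)$. The set $K_0$ lies in a ball of radius $3$. Hence (2) holds, with $\kappa=9$. Enrolling more clients preserves (2).

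*Primal update.* Let $\theta=\delta/B$, $z'=z+\theta(y-z)$ and $Z=\|y-z+\lambda YG\|_{i,z}$. Then $\mathbb EZ\le B$, and Jensen's inequality gives $\|y-z\|_{i,z}\le B$.

Normalize $\ell$ in (5) by $\ell(z)=1$, and put $t=\langle\nabla\ell,y-z\rangle\ge-B$. Then

$$\ell(z')=1+\theta t\ge1-\delta,\qquad -\lambda\langle\nabla\ell,YG\rangle\le Z+t .$$

It follows that $z'$ is interior, that $\|x\|_{i,z'}\le\|x\|_{i,z}/(1-\delta)$, and that

$$\mathbb E\|YG\|_{i,z'}\le\frac{\mathbb EZ}{\lambda(1-\delta)}+\frac1{\lambda\theta}\le\delta .$$

Therefore $\mathbb E\|(I+Y^2)^{1/2}G\|_{i,z'}\le1+3\delta$, and (2) is preserved.

*Dual update.* Here $\kappa>\kappa_0$, so

$$\mathbb EH_{V_{\mathcal I}}\big((P^{-1}+Y^2/\kappa)^{1/2}G\big)\le d+\Lambda Md/\sqrt\kappa\le(1+\delta)d .$$

Again (2) is preserved.

*Number of calls.* Let $\Phi=\operatorname{tr}\,(Q^{-1}P)^p$, which does not depend on the coordinates. Take $Q=I$. For $0\preceq X\preceq I$ and $D=(I+X)^{-1/2}$,

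$$\operatorname{tr}\,(DPD)^p\le\operatorname{tr}(DP^pD)\le\Phi-\tfrac12\operatorname{tr}(P^pX).\tag{6}$$

The first inequality follows by applying Jensen's inequality, $\langle De,PDe\rangle^p\le\langle De,P^pDe\rangle$, to an orthonormal eigenbasis of $DPD$. The second uses $(I+X)^{-1}\preceq I-X/2$.

Up to the factor $(1+3\delta)^{2p}<1.007$, the new value of $\Phi$ is the left side of (6). In a primal update $X=Y^2$, and in a dual update $X=P^{1/2}Y^2P^{1/2}/\kappa$. In both cases

$$\operatorname{tr}(P^pX)\ge\operatorname{tr}(P^{p+1}Y^2)/\kappa .$$

By the power mean inequality, $\operatorname{tr}P^{p+1}\ge\Phi\,(\Phi/d)^{1/p}\ge\Phi\kappa/2$. If $\omega=1/4$, then $\langle W,Y^2\rangle\ge\langle W,Y\rangle^2\ge1/16$. So $\Phi$ is multiplied by at most $1.007\,(1-1/64)<0.992$.

If $\omega=0$, then $\Phi\le d\kappa_0^p$ before the update, and it grows by a factor at most $1.007$.

Thus $\Phi\le1.007\,d\kappa_0^p$ always, which gives $\kappa\le3\kappa_0$. A call with $\omega=1/4$ requires $\Phi>\kappa_0^p$, so at most $O(\log d)$ such calls occur in a row. Every call with $\omega=0$ gives a primal answer. This proves Lemma 3.

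Each primal update multiplies $\mathrm{dist}(z,K_0)$ by at most $1-\theta$, because $y\in K_0$. The initial distance is less than $4$. This proves Theorem 4. ∎

### A.2 Proof of Theorem 5

Subtract constants so that every $f_i(0)=0$. If the local objectives are linear, each client uploads its coefficients with $\widetilde O(d)$ bits, and $\tilde f$ is the resulting approximation of $f$.

Otherwise, let $\tilde f$ be $f_0$ plus the average of $\mathrm{poly}(d,1/\epsilon,\log n)$ uniformly sampled local objectives. Hoeffding's inequality on a net gives $|\tilde f-f|\le\epsilon$ on the ball of radius $3$, with high probability. A query to $\tilde f$ then costs $\mathrm{poly}(d,1/\epsilon,\log n)$ bits.

Run Algorithm 1 at a level $v$, and stop it if it exceeds the budget given by Lemma 3 and Theorem 7. Broadcast the $w$-component of its output, and check whether

$$\max_{0\le i\le n}c_i(w)\le5\epsilon,\qquad \tilde f(w)\le v+4\epsilon .$$

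By Theorems 4 and 7, the check succeeds with high probability whenever $v\ge\tilde f(w^*)$.

Bisection on $v\in[-2,2]$ therefore finds, in $O(L)$ runs, a checked point at a level $v\le\tilde f(w^*)+\epsilon$. For small $\epsilon$, this point is a $7\epsilon$-solution. Rescaling $\epsilon$ completes the proof. ∎

## B Proofs of the main results in Section 4

By (2) and (5), every $\ell$ satisfies $\mathbb E\langle-\nabla\ell,G\rangle_+\le\ell(z)$. Hence

$$\|x\|_i\le\sqrt{2\pi}\,\|x\|,\qquad \mathbb E\|G\|_i^2\le1+2\pi<8,\tag{7}$$

where the second bound uses the Gaussian Poincaré inequality. Also, for $\|Y\|\le1$,

$$\|y-z\|_i\le\Gamma_i(y,Y)\le\|y-z\|_i+\lambda.\tag{8}$$

Each call changes $Q$ by a factor at most $2$, so all relevant lengths and condition numbers lie between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. Every test below has constant slack. It is therefore enough to send real numbers with $\mathrm{poly}(L)$ bits.

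### B.1 Implementation of the server update

Let $V=V_{\mathcal I}$, with centroid $b$. Since $I-Y_0\preceq\Lambda^2S^{-2}$, Theorem 2 gives

$$\mathbb EH_V((I-Y_0)G)\le\Lambda Md .$$

If $\langle W,Y_0\rangle<2\omega$, then $\omega=1/4$ and $\langle W,I-Y_0\rangle>1/2$. So the dual answer is valid.

Suppose instead that $\langle W,Y_0\rangle\ge2\omega$. Since $Y_0\preceq S^2/\Lambda^2$, Theorem 2 and Markov's inequality give

$$\Pr(b+\lambda Y_0G\notin V)\le\lambda M/\Lambda=1/(8\lambda^2).$$

For enrolled $i$, every $x\in V$ has $\|x-z\|_i\le1$. By (7) and Cauchy–Schwarz, $\Gamma_i(b,Y_0)\le2$.

With $t=1/(10\lambda)$, the set $\mathcal R_{\mathcal I}$ therefore contains a ball of radius $2^{-\mathrm{poly}(L)}$ about $(b,(1-2t)Y_0+tI)$. The enrolled clients supply a separation oracle, so the server can optimize over $\mathcal R_{\mathcal I}$ with polynomially many queries.

Since $\mathcal M_{\mathcal I}$ has diameter $\widetilde O(d)$, polynomially many evaluations of its support function estimate its Steiner point within $1/4$. One more convex minimization gives a candidate.

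### B.2 Proof of Lemma 6

Let $\mathcal M'\subseteq\mathcal M$ be the sets belonging to two consecutive candidates, and let $D=H_{\mathcal M}-H_{\mathcal M'}$. Then $0\le D(G)\le\mathrm{diam}(\mathcal M)\|G\|$.

For a unit vector $e$, split $\mathbb E[\langle e,G\rangle D(G)]$ according to whether $|\langle e,G\rangle|\le C\sqrt L$. As in [6], this gives

$$\|\mathrm{st}(\mathcal M)-\mathrm{st}(\mathcal M')\|\le C\sqrt L\,\big(\mathrm{mw}(\mathcal M)-\mathrm{mw}(\mathcal M')\big)+1 .$$

The mean widths telescope. So the path through the first $J$ candidates has length at most $\widetilde O(d)+3J$.

Suppose client $i$ rejects $y$. Then $\|y-z\|_i>R$, while the next candidate $y'$ lies in $K_i$ and has $\|y'-z\|_i\le1$. By (7), $\|y-y'\|\ge(R-1)/3$. At most $R$ candidates are accepted, so

$$(J-R-1)(R-1)/3\le\widetilde O(d)+3J .$$

Since $R\ge20$, we get $J\le2(R+1)+\widetilde O(d/R)=\widetilde O(d^{3/5})$. Both claims follow. ∎

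### B.3 Proof of Theorem 7

First consider an *ideal run*, in which every client tests $\|y-z\|_i>R$ using $y$ itself. Its candidates and anchors are independent of $G_1,\dots,G_R$.

*Sampling.* The functions $\Gamma_i$ are $O(\lambda)$-Lipschitz in $(y,Y)$, and the pairs range over a set of diameter $\widetilde O(d)$. Take a net of size $\exp(\widetilde O(d^2))$ such that passing to the nearest net point changes each $\Gamma_i$ by at most $1/2$.

Fix the distribution used in step 1 or in an execution of step (a). Suppose that, at some net point, the clients with $\Gamma_i>4.5$ have mass more than $1/(dR)$. With high probability, simultaneously for all such net points, one of these clients is enrolled.

Consequently, at every later candidate, the clients with $\Gamma_i>5$ have mass at most $1/(dR)$. This holds under both the uniform distribution and the current weights.

*The real run equals the ideal run.* Fix a candidate of the ideal run, and let $x=y-a$, so that $\|x\|\le\Theta$. Then $\hat y-y$ has the law of

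$$\Big(\frac{\chi^2}R-1\Big)x+\frac{\chi\|x\|}{R}\,G^\perp .$$

Here $\chi^2$ is chi-squared with $R$ degrees of freedom, and $G^\perp$ is an independent standard Gaussian vector in $x^\perp$.

By (2), (7) and Gaussian concentration, with high probability

$$\|\pm(\hat y-y)\|_i=O\big(\sqrt{L/R}\big)\,\Theta\le R/4\quad\text{for all }i,$$

provided the constant in $\Theta$ is large enough. Thus every client with $\|y-z\|_i>R$ asks for $y$, and by induction the two runs coincide.

A client that asks for $y$ has $\Gamma_i\ge\|y-z\|_i>R/4\ge5$. So at most $n/d$ clients ask for any one candidate.

*The primal answer.* Gaussian concentration gives $|\hat\Gamma_{ij}-\Gamma_i(y_j,Y_j)|\le1$. By (8), $0\le\hat\Gamma_{ij}\le2R$. By the sampling step, the weighted mean of $\hat\Gamma_{ij}$ is at most $8$.

Since $e^t\le1+4t$ on $[0,2]$, each reweighting multiplies $\sum_i\mu_i$ by at most $1+32/R$. At the end, every $\mu_i\le ne^{32}$. Hence

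$$\frac1R\sum_j\Gamma_i(y_j,Y_j)\le\ln n+33=B .$$

By convexity, the average pair is a valid primal answer.

*Cost.* By Lemma 6 there are $1+\widetilde O(d/\Theta)=\widetilde O(d^{2/5})$ anchors. Steps 1 and (e) broadcast $\widetilde O(R)$ more vectors. Together these cost $\widetilde O(nd^{7/5})$ bits.

Apart from anchors, each of the $\widetilde O(d^{3/5})$ candidates costs $\widetilde O(nR)$ bits in steps (c) and (d). This totals $\widetilde O(nd)$. All remaining communication involves the $\mathrm{poly}(d,L)$ enrolled clients. ∎

## C Proofs of the main results in Section 5

### C.1 Proof of Lemma 10

With probability $1-o(1)$, the following bounds all hold:

- every $\|\xi_{s,u}\|$ is $O(1)$;
- every row has norm $O(\sqrt d)$;
- the Gaussian part of every row has inner product at most $q/2$, in absolute value, with every $\xi_{s,u}$.

We work on this event. Then $K$ lies in the ball of radius $5q\sqrt R\le\sqrt d$, and no clipping occurs in $\nu$.

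A row in block $\beta$ is orthogonal to every $\xi_{s,u}$ from another block. Within its own block, the planted part of $a_s$ contributes exactly the quantity in (3).

*Feasibility.* The vector $\theta_j=2q+\nu(s_j^*)\ge3q/2$ is admissible for $u^*$. At the resulting point, the inequalities of the rows $a_{s_j^*}$ hold with equality. Every other row in a visited block has $\langle a,x\rangle\le q/2+O(1)$. In unvisited blocks, both sides of each inequality vanish.

*Counting collisions.* Fix any route $u$. Call stage $j$

- *right* if $s_j(u)=s_j^*$;
- an *exit* if it is right and $u_{j+1}\ne u^*_{j+1}$;
- a *collision* if it is not right but $\beta(s_j(u))=\beta(s_j^*)$.

Let $e$ be the number of exits. Then $e\ge1$ unless $u=u^*$.

Consider an epoch of depth $l<h$ with no right stage. Stage $0$ is right, so $l\ge1$. The two routes have different states at the first stage of the epoch, and the corresponding polynomials agree at fewer than $hg$ points. So collisions can occur in fewer than $hg$ of its $q$ subepochs. By induction on the depth, the epoch contains at most $(hg)^h$ collisions.

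Every interval of stages is a disjoint union of at most $2hq$ epochs. Every maximal interval of non-right stages follows an exit. Hence there are $O(qe)$ collisions.

*Soundness.* Suppose all $s_j^*$ are present. At the point of an admissible pair $(u,\theta)$, add up the slacks $y_{\beta(s_j^*)}-\langle a_{s_j^*},x\rangle$ over $j$.

- By (3), an exit contributes at most $5q-T/2$.
- A collision contributes at most $5q$. Any other non-right stage contributes $0$.
- A right stage that is not an exit contributes $\theta_j-2q-\nu(s_j^*)$. These stages form at most $e+1$ intervals, and hence at most $2hq(e+1)$ epochs. By (4) and the definition of the hints, each such epoch contributes at most $2q$.

Since $T=q^3$, the sum is at most $4hq^2-eT/3$ for large $q$.

In the unscaled space, a $d^{-2}$-solution is within $d^{-3/2}$ of a point of $K$ at which this sum is at least $-1$. Write that point as a convex combination of the defining points. The routes other than $u^*$ then have total weight $O(1/q)$. So rounding the tag gives $u_R^*$. ∎

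### C.2 Two auxiliary lemmas

**Lemma 11 (independence within a block).** *Fix a block $\beta$ and a client with no planted row. Let $D$ consist of the matrices $E_{\beta'}$ and this client's rows, for all blocks $\beta'\ne\beta$. Then $D$ determines subspaces $\mathcal H\subseteq\mathcal H'$, with $\dim\mathcal H=m$, such that the following holds given $D$. The columns of $E_\beta$ are standard Gaussian in $\mathcal H$, the client's rows in block $\beta$ are standard Gaussian in $\mathcal H'$, and all these vectors are independent.*

*Proof.* Let $\mathcal H'=L_\beta\oplus L_0$. This is the orthogonal complement of the other blocks, so the claim about the rows follows from the construction.

The client's other $R^3-b$ rows project onto $\mathcal H'$ as vectors in $L_0$ that are almost surely linearly independent. Let $\mathcal H$ be their orthogonal complement in $\mathcal H'$. It contains $L_\beta$ and has dimension $m$.

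Given the other $E_{\beta'}$, the construction is invariant under the orthogonal group of $\mathcal H'$. Given $D$, the law of $E_\beta$ is therefore invariant under the orthogonal group of $\mathcal H$. Its Gram matrix $\Omega_\beta$ is independent of $D$ and is Wishart with $m$ degrees of freedom. These two properties characterize the standard Gaussian matrix. ∎

**Lemma 12 (detecting a correlation).** *Let $X,Y$ be standard Gaussian vectors in $\mathbb R^m$. Let $\Pi$ take finitely many values, with $\Pr(\Pi=\varpi\mid X,Y)=\alpha_\varpi(X)\alpha'_\varpi(Y)$ for nonnegative functions $\alpha_\varpi,\alpha'_\varpi$. Let $p_\varrho$ be the law of $\Pi$ when $(X,Y)$ is jointly Gaussian with $\mathbb EXY^\top=\varrho I$, where $0\le\varrho<1$. Then*

$$\mathrm{KL}(p_0\,\|\,p_\varrho)\le\frac{2\varrho^2}{1-\varrho^2}\big(I(X;\Pi)+I(Y;\Pi)\big),$$

*where the mutual informations are computed at $\varrho=0$.*

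*Proof.* Fix $\varpi$. At $\varrho=0$, the vectors $X$ and $Y$ are independent given $\Pi=\varpi$. Let $\bar x,\bar y$ be their conditional means. Let $k$ be the sum of the relative entropies of their conditional laws with respect to the standard Gaussian.

Let $J$ be the log-density of the $\varrho$-correlated law with respect to the independent one:

$$J(x,y)=\frac{2\varrho\langle x,y\rangle-\varrho^2(\|x\|^2+\|y\|^2)}{2(1-\varrho^2)}+\text{const}.$$

Draw a $\varrho$-correlated pair $(G,G')$. Apply optimal transport kernels separately to $G$ and $G'$, obtaining $G+U$ and $G'+V$ with the two conditional laws. Talagrand's inequality [19] gives $\mathbb E\|U\|^2+\mathbb E\|V\|^2\le2k$.

The ratio $p_\varrho(\varpi)/p_0(\varpi)$ is the mean of $e^J$ under the product of the conditional laws. The Gibbs variational principle and data processing give

$$\ln\frac{p_\varrho(\varpi)}{p_0(\varpi)}\ge\mathbb EJ(G+U,G'+V)-I(G+U;G'+V)\ge\mathbb EJ(G+U,G'+V)-\mathbb EJ(G,G').$$

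We have $\mathbb E\langle U,G'\rangle=\varrho\,\mathbb E\langle U,G\rangle$, and likewise for $V$. So the right side equals

$$\frac{2\varrho\,\mathbb E\langle U,V\rangle-\varrho^2(\mathbb E\|U\|^2+\mathbb E\|V\|^2)}{2(1-\varrho^2)} .$$

The maximal correlation of $(G,G')$ is $\varrho$, so $\mathbb E\langle U,V\rangle\ge\langle\bar x,\bar y\rangle-\varrho k$. Hence

$$\ln\frac{p_\varrho(\varpi)}{p_0(\varpi)}\ge\frac{\varrho\langle\bar x,\bar y\rangle-2\varrho^2k}{1-\varrho^2}.$$

Now average over $p_0$. The mean of $k$ is $I(X;\Pi)+I(Y;\Pi)$, and $\mathbb E\langle\bar x,\bar y\rangle=\mathbb E\langle X,Y\rangle=0$. ∎

We also use the Gaussian form of the geometric Brascamp–Lieb inequality (see [4]). Suppose $E$ is a standard Gaussian matrix and the unit vectors $\psi_l$ satisfy $\sum_l\psi_l\psi_l^\top\preceq2I$. Then, for nonnegative $f_l$,

$$\mathbb E\prod_lf_l(E\psi_l)^{1/2}\le\prod_l\big(\mathbb Ef_l(E\psi_l)\big)^{1/2}.\tag{9}$$

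### C.3 Progress along the true route

Let $\Delta=\lfloor c\,nm/T^2\rfloor$, where $c>0$ is a small absolute constant. Fix a deterministic protocol that sends at most $R\Delta/4$ bits on every input. Let $\mathbb P$ be the law of the construction. *Time* means the number of bits sent so far.

A client's transcript records each bit and its direction, so it is a string over four symbols. It determines the set of that client's inputs that are consistent with it.

For stage $j$, let $\mathcal A_t$ be this set for client $i(s_j^*)$ at time $t$. Condition on the $E_\beta$, the pointers and the assignments. Let $\mu_1$ and $\mu_0$ be the laws of this client's input with and without its planted shift. Define

$$t_j=\min\{t:\mu_1(\mathcal A_t)>20\,\mu_0(\mathcal A_t)\},\qquad \tau_j=\max_{k<j}t_k,$$

with $\min\emptyset=\infty$. We say that stage $j$ is *exposed* at time $t_j$.

**Lemma 13 (an unexposed stage hides all later labels).** *Let $1\le j\le R$, and let $i'$ be an independent uniformly random client. Let $\mathcal L_t$ be a list of labels determined by the $E_\beta$, the hints, $i'$, the rows of $i'$, and all transcripts up to time $t$. Suppose that $|\bigcup_t\mathcal L_t|\le d^3$ on every input. Then*

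$$\mathbb P\big(i'\notin\{i(s_k^*):k<j\},\ \text{ and }u_j^*\in\mathcal L_t\text{ for some }t<\tau_j\big)\le d^{-3}.$$

*Proof.* On this event, $t<t_k$ for some $k<j$. Fix $k$.

A state determines the first state of each epoch containing it. So $\pi(s_k^*)$ and $\nu(s_k^*)$ influence only $h+1$ hints, and each of these takes at most $4Rq$ values. Overwrite these hints by fixed values. We will take a union bound over $k$ and over these values.

Condition on everything except the input of client $i(s_k^*)$. Consider the event that, at the first time with $u_j^*\in\mathcal L_t$, stage $k$ is still unexposed. This event is a disjoint union of sets $\mathcal A_t$ with $\mu_1(\mathcal A_t)\le20\mu_0(\mathcal A_t)$. At the price of a factor $20$, we may therefore remove this client's planted shift.

Now the run and the lists do not depend on $\pi(s_k^*)$. Let $r$ be the conditional law of $u_j^*$ given all other random choices. Compare two independent values of $\pi(s_k^*)$. While the two resulting routes have different labels, they are in different states, so their next labels are independent and uniform. Hence $\mathbb E\sum_ur(u)^2\le R/N$.

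By Cauchy–Schwarz, $u_j^*$ belongs to $\bigcup_t\mathcal L_t$ with probability at most $\sqrt{d^3R/N}$. The total probability is at most

$$20R\,(4Rq)^{h+1}\sqrt{d^3R/N}\le d^{-3},$$

because $N=q^{100h^2}$. ∎

Call stage $j$ *fast* if $\tau_j<\infty$ and $t_j\le\tau_j+\Delta$.

**Lemma 14 (fast stages are unlikely).** *For $1\le j\le R-1$, stage $j$ is fast with probability at most $1/5$.*

*Proof.* Write $i$, $\rho$ and $\beta$ for the client, row index and block of $s_j^*$. Let $\mathbb P^+$ and $\mathbb P^-$ be $\mathbb P$ conditioned on $s_j^*$ being present and absent, respectively. Then $\mathbb P^-\le100R\,\mathbb P$.

*Step 1: the run without the planted row.* Under $\mathbb P^-$, neither the run nor $\tau_j$ depends on $(i,\rho)$. Given everything else, $\rho$ is uniform, and $i$ is uniform among the at least $n/2$ clients not assigned to other states.

Truncate the transcript of client $i$ after $\bar C=\lceil50R\Delta/n\rceil$ bits. Let $\Pi_1$ be its part before time $\tau_j$. Let $\Pi_2$ be its part from time $\tau_j$ to time $\tau_j+\Delta$. Then $\mathbb E^-|\Pi_2|\le2(\Delta+1)/n$.

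Let $Z$ indicate that stage $j$ is fast, or that the transcript reaches $\bar C$ bits by time $\tau_j+\Delta$. Under $\mathbb P^-$, the ratio $\mu_1(\mathcal A_t)/\mu_0(\mathcal A_t)$ is a nonnegative martingale that starts at $1$. The maximal inequality and Markov's inequality give

$$\mathbb P^-(Z=1)\le\tfrac1{20}+\tfrac1{100}.\tag{10}$$

*Step 2: reduction to two parties.* Condition on $\rho$ and on $\Xi=(i,s_j^*,\pi(s_j^*),D)$, with $D$ as in Lemma 11. Let $X$ be the projection onto $\mathcal H$ of row $\rho$ of client $i$ in block $\beta$. Let $Y=E_\beta\psi_{s_j^*,\pi(s_j^*)}$.

One party holds the rows of client $i$ in block $\beta$, and the other holds everything else. By Lemma 11, their inputs are independent. The second party can compute $\tau_j$, the stopping time and $Z$ from its own input and the conversation. So $\Pi=(\Pi_1,\Pi_2,Z)$ has the product form required in Lemma 12.

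Let $\mathbb P'$ be obtained from $\mathbb P^-$ by making $X$ and $Y$ $\varrho$-correlated. It differs from $\mathbb P^+$ in only two ways.

- The hints omit $\nu(s_j^*)$. Since $\mathbb E^+|\nu(s_j^*)|=O(1)$, this costs $O(1/q)$ in total variation.
- Given $Y$, the covariance of $X$ is $(1-\varrho^2)I$ instead of $I$. This costs $O(\varrho^2\sqrt m)=o(1)$.

Hence

$$\mathbb P^+(Z=1)\le\mathbb P'(Z=1)+o(1).\tag{11}$$

*Step 3: information about $X$.* All information quantities below refer to $\mathbb P^-$. The $b$ rows are independent, and $(\Pi_1,\Pi_2)$ does not depend on $\rho$. Superadditivity of mutual information gives

$$I(X;\Pi\mid\Xi,\rho)\le H(\Pi_1,\Pi_2)/b+1=O(\Delta/n).$$

*Step 4: information about $Y$.* We have

$$I(Y;\Pi\mid\Xi,\rho)\le I(Y;\Pi_1\mid\Xi)+H(\Pi_2)+1,\qquad H(\Pi_2)=O(\Delta/n).$$

Let $f_{\Xi,\varpi}$ be the density of $Y$ given $\Xi$ and $\Pi_1=\varpi$, with respect to the standard Gaussian on $\mathcal H$. Set it to $1$ where it is undefined. Then $I(Y;\Pi_1\mid\Xi)=\mathbb E^-\ln f_{\Xi,\Pi_1}(Y)$.

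Put $\vartheta=4\bar C/R+4\ln(|\mathcal S|N)$. Call a stage-$j$ state $s$ *hot* for a client $i'$ and a string $\varpi$ if, for some label $u$,

$$\ln f_{(i',s,u,D),\varpi}\big(E_{\beta(s)}\psi_{s,u}\big)>\vartheta,$$

where $D$ is formed for $i'$ and $\beta(s)$.

Condition on $(i,\beta,D)$. Any $R$ vectors $\psi_{s,u}$ with distinct states satisfy the hypothesis of (9). So, for a fixed string, they all exceed the threshold with probability at most $e^{-R\vartheta/2}$.

Take a union bound over at most $4^{\bar C+1}$ strings and $(|\mathcal S|N)^R$ choices of vectors. With probability at least $1-1/R$, no string of length at most $\bar C$ makes $R$ states of block $\beta$ hot for $i$.

Define $\mathcal L_t$ as follows. In each block of stage $j$, take the first $R$ states that are hot for $i'$ and its truncated transcript at time $t$, or all of them if there are fewer. List their last labels. These lists contain at most $R^2(\bar C+1)\le d^3$ labels in total.

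Apply Lemma 13. Passing from $\mathbb P$ to $\mathbb P^-$ costs a factor $100R$, and passing from $i'$ to $i$ costs a factor $2$. Therefore

$$\mathbb P^-(s_j^*\text{ is hot for }i\text{ and }\Pi_1)\le1/R+200R\,d^{-3}\le2/R .$$

We always have $f_{\Xi,\Pi_1}\le1/\mathbb P^-(\Pi_1\mid\Xi)$. Moreover, a variable $\Pi_1$ with at most $k$ values satisfies $\mathbb E[1_{\mathcal E}\ln(1/\Pr(\Pi_1))]\le\Pr(\mathcal E)\ln k+1$ for every event $\mathcal E$. Hence

$$I(Y;\Pi_1\mid\Xi)\le\vartheta+\tfrac2R\ln4^{\bar C+1}+1=O(\Delta/n).$$

*Step 5: conclusion.* For large $q$, the implied constants in Steps 3 and 4 are absolute. By Lemma 12, averaged over $(\Xi,\rho)$, the divergence between the laws of $\Pi$ under $\mathbb P^-$ and $\mathbb P'$ is $O(\varrho^2\Delta/n)=O(c)$.

For small $c$, Pinsker's inequality gives $\mathbb P'(Z=1)\le\mathbb P^-(Z=1)+1/20$. Together with (10), (11) and $\mathbb P(s_j^*\text{ absent})=o(1)$, this proves the lemma. ∎

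### C.4 Proof of Theorem 9

Suppose a protocol succeeds with probability $2/3$ using at most $R\Delta/4$ bits. Extend it arbitrarily to invalid inputs, keeping the same budget. By Lemma 10, we can fix its random bits so that it finds $u_R^*$ with $\mathbb P$-probability at least $2/3-1/100-o(1)$.

Apply Lemma 13 with $j=R$ to the list consisting of this output. It shows that $\mathbb P(\tau_R<\infty)>3/5$.

By Lemma 14 and Markov's inequality, the probability that at least $R/2$ stages are fast is at most $2/5$. So some run has $\tau_R<\infty$ and fewer than $R/2$ fast stages.

In that run, $\tau_{j+1}>\tau_j+\Delta$ for every stage $j\ge1$ that is not fast. Hence

$$\tau_R\ge(R/2-1)\Delta>R\Delta/4,$$

which exceeds the length of the run. This is a contradiction.

Every successful protocol therefore sends more than $R\Delta/4=\Omega(n\,q^{4h-6})$ bits. By Bertrand's postulate, $q=\Omega(d^{1/(3h)})$, so this is $\Omega_h(n\,d^{4/3-2/h})$. Choose $h>2/\gamma$. Then take $C_\gamma$ large enough to absorb the constants and to ensure $2|\mathcal S|\le n\le e^q$. ∎
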